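# The Exact Cost of Localizing Accelerated Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The push method approximates Personalized PageRank with damping factor $\alpha$ and tolerance $\epsilon$ in $O(1/(\alpha\epsilon))$ operations. Zhou et al. (2024) proposed to accelerate it by running a standard solver only on nodes with large residuals, and asked whether such solvers converge and stay local. We determine the worst-case runtime exponent of localized successive over-relaxation (SOR) for every relaxation parameter $\omega\in[1,2)$. In the standard cyclic order, the runtime is $\epsilon^{-p^*+o(1)}$ for an explicit $p^*(\alpha,\omega)$. This exponent equals $1$ exactly when $\omega\le1+\alpha$, and it is $2-\Theta(\sqrt\alpha)$ at Young's optimal parameter. The local Chebyshev and Heavy-Ball methods can need almost $\epsilon^{-2}$ operations on bounded-degree graphs, and on some finite graphs they never stop. This refutes the bound proposed for them. In contrast, Heavy-Ball with a slowly decreasing soft threshold needs $\tilde O(1/\sqrt\alpha)$ iterations, each of volume at most $8/\epsilon$.

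## 1 Introduction

Let $\mathcal G$ be an undirected graph with adjacency matrix $A$ and degree matrix $D$. For a source $s$ and $\alpha\in(0,1)$, the Personalized PageRank (PPR) vector $\pi$ solves
$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha e_s .$$
A local solver must return $\hat\pi$ with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$ at a cost independent of the size of $\mathcal G$. The push method APPR [2] costs $O(1/(\alpha\epsilon))$. Purpose-built algorithms now reach $\tilde O(1/(\sqrt\alpha\epsilon))$ [5, 17] and $\epsilon^{-1-o(1)}$ [10], using Laplacian solves or projections that couple the coordinates.

Zhou et al. [18] pursued a simpler idea: take a textbook solver and skip the nodes whose residuals are small. Their *locally evolving set process* yields LocSOR, LocCH and LocHB, which are fast in experiments. However, their analysis of LocSOR covers only $\omega\le1$, and their bounds for the other two methods rest on an assumption about the run. They left two questions.

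* **Q1.** Does the localized version of a standard solver converge, with a local runtime bound?
* **Q2.** Do LocCH and LocHB have runtime $\Theta\big(\overline{\operatorname{vol}}\,\ln(C/\epsilon)/(\sqrt\alpha\,\bar\gamma)\big)$? Here $\overline{\operatorname{vol}}$ is the average active volume, $\bar\gamma$ is the average active fraction of the residual mass, and $C$ is independent of the graph.

To our knowledge, no lower bound superlinear in $1/\epsilon$ was known for any of these methods.

**Our contributions.** We answer both questions negatively, measure the failure, and give a localization that avoids it.

* We find the exact worst-case exponent of cyclic LocSOR (Theorem 3.1). It has a phase transition at $\omega=1+\alpha$, beyond which LocSOR is polynomially slower than APPR.
* For arbitrary push orders, the transition is at the same point, and the worst-case exponent at the optimal $\omega$ is still $2-\Theta(\sqrt\alpha)$ (Theorem 3.4).
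* LocCH, LocHB and queue-based LocSOR can take $\epsilon^{-2+O(\alpha^{1/4})}$ operations on bounded-degree graphs (Theorem 4.1). LocCH and LocHB can run forever (Theorem 4.2).
* Heavy-Ball with Polyak's parameters becomes both accelerated and local under a different nodewise rule (Theorem 4.3).

**Paper structure.** Sec. 2 defines the solvers. Sec. 3 treats SOR and Sec. 4 the momentum methods. Sec. 5 and 6 give open problems and limitations. Proofs and related work are in the Appendix.

## 2 Notations and Preliminaries

**Notations.** Graphs are finite, simple and connected, with node set $\mathcal V$ and degrees $d_u\ge1$. We write $\operatorname{vol}(\mathcal S)=\sum_{u\in\mathcal S}d_u$. The vector $f_{\mathcal S}$ equals $f$ on $\mathcal S$ and zero elsewhere. Inner products and norms are weighted by degree:
$$\langle f,g\rangle=\sum_u d_uf_u\overline{g_u},\qquad \|f\|_p^p=\sum_u d_u|f_u|^p .$$
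The matrix $P=D^{-1}A$ is self-adjoint and has norm at most $1$ for every $p$. Put
$$\rho=\frac{1-\alpha}{1+\alpha},\qquad a=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad \omega^*=1+a^2 .$$
Here $\omega^*$ is Young's optimal parameter, and $\omega^*\rho=2a$.

### 2.1 Problem reformulation

Let $Q=I-\rho P$ and $b=e_s/d_s$. Then $\pi=(1-\rho)DQ^{-1}b$ and $\|b\|_p\le1$. The residual of $x$ is $r=b-Qx$. If $\|r\|_\infty\le\epsilon$, then $\hat\pi=(1-\rho)Dx$ has the required accuracy, because $\|Q^{-1}\|_\infty\le1/(1-\rho)$.

A node is *active* if $|r_u|\ge\epsilon$. This is the activation rule of [18] after a diagonal rescaling. A solver stops when no node is active. Updating $u$ costs $d_u$, and the *runtime* $\mathcal T$ is the total cost.

### 2.2 The localized solvers

**LocSOR** starts at $x=0$ and repeatedly *pushes* an active node: $x_u\leftarrow x_u+\omega r_u$. We take $\omega\in[1,2)$ and write $\sigma=2/\omega-1\in(0,1]$.

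The *cyclic* version follows standard SOR. It sweeps through a fixed ordering of $\mathcal V$ and skips inactive nodes, which a priority queue can do without visiting them. The *FIFO* version is the implementation in [18]. After pushing $u$, it enqueues the active neighbors of $u$ that are not yet queued, and then $u$ itself if it is still active.

**LocHB and LocCH** start with $x^1=v^1=b$. For $t\ge1$, with $\mathcal S_t$ the active set of $r^t$, they update
$$v^{t+1}=\big((1+\beta_t)r^t+\beta_tv^t\big)_{\mathcal S_t},\qquad x^{t+1}=x^t+v^{t+1},\qquad \beta_t=\delta_t\delta_{t+1}. \tag{1}$$
LocHB has $\delta_t=a$, and LocCH has $\delta_t=a(1+a^{2t-2})/(1+a^{2t})$. In both cases,
$$a\le\delta_t<1,\qquad (1+\beta_t)\rho=2\delta_{t+1},\qquad \sum_t(\beta_t-a^2)<\infty. \tag{2}$$

## 3 The Runtime of Local SOR

### 3.1 The exact exponent

For $1<p\le2$, define
$$M(p)=\max_{0\le\tau\le1}\frac{\tau^{p-1}-\tau}{1+\tau^p}=\max_{x\ge0}\frac{\sinh((2/p-1)x)}{\cosh x}.$$
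The two forms are related by $\tau^p=e^{-2x}$. The function $M$ is continuous and decreases strictly from $M(1^+)=1$ to $M(2)=0$.

Note that $\sigma\ge\rho$ exactly when $\omega\le1+\alpha$. In that case set $p^*=1$. Otherwise, let $p^*\in(1,2)$ be the solution of
$$\boxed{\;M(p^*)=\frac{\sigma}{\rho}=\frac{(2-\omega)(1+\alpha)}{\omega(1-\alpha)}\;}$$

**Theorem 3.1 (Exact exponent of LocSOR).** *Fix $\alpha$ and $\omega$. Let $W(\epsilon)$ be the supremum of the runtime of cyclic LocSOR over all graphs, sources and orderings. Then*
$$W(\epsilon)=\epsilon^{-p^*+o(1)}\qquad(\epsilon\to0).$$
*More precisely:*

1. *If $p^*<p\le2$, then $W(\epsilon)\le\big(240/(\sigma\mu^2\epsilon)\big)^p$, where $\mu=\sigma-\rho\max\{\sigma,M(p)\}>0$.*
2. *If $1<p<p^*$, then $W(\epsilon)\ge c\,(\epsilon\ln^{3/2}(1/\epsilon))^{-p}$ for all small $\epsilon$, where $c=c(\alpha,\omega,p)>0$.*

At $\omega=\omega^*$ the equation becomes $M(p^*)=2\sqrt\alpha/(1-\alpha)$. Thus $p^*>1$ exactly when $\alpha<3-2\sqrt2$. As $\alpha\to0$,
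$$2-p^*\sim\frac{4\sqrt\alpha}{\max_{x\ge0}(x/\cosh x)}\approx6.04\sqrt\alpha .$$

| $\alpha$ | 0.2 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $p^*(\alpha,\omega^*)$ | 1 | 1.08 | 1.54 | 1.83 |

The loss is mild at $\alpha=0.1$, the default in [18]. It is severe for small $\alpha$, where that paper observed acceleration fading.

### 3.2 From the global run to the local run

Thresholding is discontinuous, and for $\omega>1$ the residuals change sign. We handle both difficulties by comparing the local run with the global run on the same graph. Let $\bar y^t$ be the change of $x$ in sweep $t$ of global SOR, which uses the same ordering and skips nothing.

**Lemma 3.2 (Localization lemma).** *On every instance and for every $p\in[1,2]$, cyclic LocSOR satisfies*
$$\mathcal T\le\Big(\frac{24}{\sigma\epsilon}\sum_{t\ge1}\|\bar y^t\|_p\Big)^p .$$

**Lemma 3.3 (Stability of global SOR).** *If $p^*<p\le2$, then $\|\bar y^{t+1}\|_p\le(2/\mu)(1+\mu/4)^{-t}$ on every instance.*

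The lower bound in Theorem 3.1 comes from layered graphs whose growth rate is set by the maximizing $\tau$ in $M(p)$.

### 3.3 Arbitrary push orders

**Theorem 3.4 (Any order).** *Let LocSOR push active nodes in any order. If $\omega<1+\alpha$, then $\mathcal T\le1/((\sigma-\rho)\epsilon)$. If $\omega\ge1+\alpha$, then $\mathcal T\le C(\alpha,\omega,p)\,\epsilon^{-p}$ for every*
$$p>\frac{2\arcsin\rho}{\arcsin\rho+\arcsin\sigma}.$$
*At $\omega=\omega^*$, the right side equals $2-\frac8\pi\arctan\sqrt\alpha$.*

Cyclic orders are a special case, so Theorem 3.1 supplies the lower bound. The worst-case exponent over all orders therefore exceeds $1$ exactly when $\omega>1+\alpha$, and it is $2-\Theta(\sqrt\alpha)$ at $\omega^*$.

## 4 Local Methods with Momentum

### 4.1 Local Chebyshev and Heavy-Ball

**Theorem 4.1 (Almost quadratic runtime).** *There is an absolute constant $C$ with the following property. For $\alpha\le1/2$ and all small $\epsilon$, there is a graph of maximum degree $O(\alpha^{-1/4})$ on which LocCH, LocHB, and FIFO LocSOR with $\omega=\omega^*$ all have runtime at least $c_\alpha\,\epsilon^{-2+C\alpha^{1/4}}$, where $c_\alpha>0$.*

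LocSOR always terminates, because each push lowers the quadratic objective. Update (1) has no such guarantee. Discarding the momentum of an inactive node can add energy, and this can exactly offset the damping.

**Theorem 4.2 (Non-termination).** *There is $\alpha_0>0$ such that, for every $\alpha<\alpha_0$ with $\sqrt\alpha$ rational, there are a finite graph, a source and a tolerance $0<\epsilon\le1/d_s$ for which LocHB has $\mathcal S_t\ne\emptyset$ for all $t$. The same holds for LocCH. In both examples the residuals stay bounded.*

In these examples $\overline{\operatorname{vol}}$ is bounded and $\bar\gamma$ is bounded away from zero. The expression in Q2 therefore stays bounded while $\mathcal T=\infty$. This answers Q1 and Q2 negatively.

### 4.2 A localization that works

Global Heavy-Ball can be written as $x^{t+1}=x^{t-1}+\omega^*q^{t+1}$, where $q^{t+1}=r^t+x^t-x^{t-1}$. We apply a soft threshold to $q$. Starting from $x^{-1}=x^0=0$, **SoftHB** updates
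$$\boxed{\;y^{t+1}=\operatorname{sign}(q^{t+1})\,\big(|q^{t+1}|-\epsilon_{t+1}\big)_+,\qquad x^{t+1}=x^{t-1}+\omega^*y^{t+1}\;}$$
entrywise. For $\epsilon\le1$, the thresholds are
$$\epsilon_t=\max\{(1-\eta)^t,\epsilon/2\},\qquad \eta=\frac{1-a}{100\Lambda},\qquad \Lambda=\ln(e/\epsilon).$$
Even and odd iterates are stored separately. Only nodes of $\mathcal S_t=\operatorname{supp}y^t$ then change their value or contact their neighbors.

**Theorem 4.3 (Runtime bound of SoftHB).** *On every graph, $\operatorname{vol}(\mathcal S_t)\le4/\epsilon_t\le8/\epsilon$ for all $t$. After $T=O\big((\Lambda^2+\ln(1/\alpha))/\sqrt\alpha\big)$ iterations, $\hat x=(x^T+x^{T-1})/2$ satisfies $\|b-Q\hat x\|_\infty\le\epsilon$. The runtime is*
$$\sum_{t\le T}\operatorname{vol}(\mathcal S_t)=O\Big(\frac{1}{\sqrt\alpha\,\epsilon}\ln\frac{e}{\alpha\epsilon}\Big).$$

Up to logarithms, this total was already achieved in [5, 17]. The new point is that a standard solver achieves it with a bound on every iteration and with decisions made by each node alone. In a synchronous network, Theorem 4.3 gives $\tilde O(1/\sqrt\alpha)$ rounds and $\tilde O(1/(\sqrt\alpha\epsilon))$ messages. A sequential implementation finds $\mathcal S_t$ with heaps, at the cost of another logarithm.

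## 5 Generalization and Open Problems

With a constant threshold, the proof of Theorem 4.3 gives the energy decay $E_{t+1}\le a^2E_t$ for $t\ge2$. This step uses only that $P$ is a self-adjoint contraction. Every symmetric positive definite matrix with condition number at most $1/\alpha$ is a multiple of $I-\rho P$ for such a $P$. Soft thresholding therefore preserves the Heavy-Ball decay rate on all these systems. The volume bound also uses $\|P\|_1\le1$.

Two questions remain.

1. Is $p^*$ also the exponent for the FIFO order, or for arbitrary orders? At $\omega^*$, our bounds place the FIFO exponent between $2-O(\alpha^{1/4})$ and $2-\Omega(\sqrt\alpha)$.
2. For which $\alpha$ do LocHB and LocCH always terminate?

## 6 Limitations and Conclusion

Our lower bounds are worst-case statements as $\epsilon\to0$, with constants depending on $\alpha$. They are compatible with good performance on real networks. The exact exponent is proved for cyclic orders only. Theorem 4.2 uses the activation rule and starting point of Sec. 2, and we do not estimate $\alpha_0$. We have not tested SoftHB experimentally.

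Skipping small residuals does not by itself localize an accelerated solver efficiently. For SOR, the cost is determined by the range of $p$ in which the global iteration is $\ell_p$-stable. For momentum methods, even termination can fail. A decreasing soft threshold restores both convergence and locality.

## Appendix A: Local SOR

Write $P=L+U$, where $L$ keeps the entries $P_{uv}$ with $v$ earlier than $u$. Then $U=L^*$. Both have norm at most $1$ for every $p$, since they lie entrywise between $0$ and $P$.

Put $B=\omega^{-1}I-\rho L$, so that $\|B\|_2\le2$ and $B+B^*=Q+\sigma I$. With $\|f\|_Q^2=\langle Qf,f\rangle$, all real $f,w$ satisfy
$$2\langle Bw+Qf,w\rangle=\|f+w\|_Q^2-\|f\|_Q^2+\sigma\|w\|_2^2. \tag{3}$$

### A.1 Proof of Lemma 3.2

Let $x^t$ be the local iterate after sweep $t$, and let $y^t=x^t-x^{t-1}$. After termination we continue with empty sweeps. When sweep $t$ reaches $u$, its residual is $(b-Qx^{t-1}+\rho Ly^t)_u$. Let $\xi^t_u$ be this value if $u$ is skipped, and $0$ otherwise. Then
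$$By^t+Qx^{t-1}+\xi^t=b,\qquad\|\xi^t\|_\infty\le\epsilon,\qquad\langle\xi^t,y^t\rangle=0 .$$
The global iterates $\bar x^t$ satisfy the same equation without $\xi^t$. Set $f^t=x^t-\bar x^t$ and $w^t=y^t-\bar y^t$. Then $Bw^t+Qf^{t-1}=-\xi^t$, and (3) gives
$$E_t:=\|f^t\|_Q^2+\sigma\sum_{k\le t}\|w^k\|_2^2=-2\sum_{k\le t}\langle\xi^k,w^k\rangle=2\sum_{k\le t}\langle\xi^k,\bar y^k\rangle. \tag{4}$$

Fix $T$, and put $E=\max_{t\le T}E_t$ and $Y=\sum_t\|\bar y^t\|_p$. For $k\le T$,
$$\|\xi^k\|_2\le2\|w^k\|_2+\sqrt2\,\|f^{k-1}\|_Q\le\sqrt{12E/\sigma}.$$
The conjugate exponent $p'$ is at least $2$, so $\|\xi^k\|_{p'}\le\epsilon^{1-2/p'}\|\xi^k\|_2^{2/p'}$. Hölder's inequality in (4) yields
$$E\le2Y\epsilon^{2/p-1}(12E/\sigma)^{1-1/p},\qquad\text{hence}\qquad E\le(2Y)^p(12/\sigma)^{p-1}\epsilon^{2-p}.$$

A push has $|y^t_u|\ge\epsilon$, so $|w^t_u|\ge\epsilon/2$ or $|\bar y^t_u|\ge\epsilon/2$. The first $T$ sweeps therefore cost at most
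$$\frac{4E}{\sigma\epsilon^2}+\Big(\frac{2Y}{\epsilon}\Big)^p\le(4\cdot12^{p-1}+1)\Big(\frac{2Y}{\sigma\epsilon}\Big)^p\le\Big(\frac{24Y}{\sigma\epsilon}\Big)^p .$$
Let $T\to\infty$. ∎

Applying Cauchy–Schwarz to $\sum_k\langle\xi^k,w^k\rangle$ in (4) also gives
$$\|y^t-\bar y^t\|_2\le\frac{2\epsilon}{\sigma}\sqrt{t\operatorname{vol}(\mathcal V)}. \tag{5}$$

### A.2 Proof of Lemma 3.3

We have $B\bar y^1=b$ and $B\bar y^{t+1}=(B-Q)\bar y^t$. Define
$$F(z)=B-z(B-Q)=\Big(\frac{1+\sigma}2+\frac{1-\sigma}2z\Big)I-\rho(L+zU).$$
By (3) with $w=-B^{-1}Qf$, the matrix $I-B^{-1}Q$ strictly decreases $\|f\|_Q$ for $f\ne0$. Its spectral radius is thus below $1$. So $F(z)$ is invertible for $|z|\le1$, and there
$$F(z)^{-1}b=\sum_{t\ge0}\bar y^{t+1}z^t. \tag{6}$$

For $z=e^{-2i\varphi}$,
$$e^{i\varphi}F(z)=(\cos\varphi+i\sigma\sin\varphi)I-\rho H,\qquad H=e^{i\varphi}L+e^{-i\varphi}U .$$
Let $\|f\|_p=1$ and $g=|f|^{p-2}f$, with $g=0$ where $f=0$. Then $\|g\|_{p'}=\langle f,g\rangle=1$.

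An edge $\{u,v\}$ with $|f_u|=\ell$ and $|f_v|=m$ contributes
$$e^{i\psi}\ell^{p-1}m+e^{-i\psi}m^{p-1}\ell$$
to $\langle Hf,g\rangle$, for some real $\psi$. By Young's inequality, the real part has modulus at most $|\cos\psi|(\ell^p+m^p)$. By the definition of $M$, the imaginary part has modulus at most $|\sin\psi|M(p)(\ell^p+m^p)$.

Consider the norm $\nu(X+iY)=(X^2+Y^2/\sigma^2)^{1/2}$ on the plane. The weights $\ell^p+m^p$ sum to $1$ over the edges, so
$$\nu(\langle Hf,g\rangle)\le\max\{1,M(p)/\sigma\}.$$
Also $\nu(\cos\varphi+i\sigma\sin\varphi)=1$, and $|\zeta|\ge\sigma\nu(\zeta)$ for all $\zeta$. Hence
$$\|F(z)f\|_p\ge|\langle F(z)f,g\rangle|\ge\sigma-\rho\max\{\sigma,M(p)\}=\mu\qquad(|z|=1).$$

Since $\|B-Q\|_p\le2$, it follows that $F(z)$ is invertible with $\|F(z)^{-1}\|_p\le2/\mu$ for $1\le|z|\le1+\mu/4$. Cauchy's estimate for (6) on the circle of radius $1+\mu/4$ finishes the proof. ∎

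### A.3 Proof of Theorem 3.1

Lemma 3.3 gives $\sum_t\|\bar y^t\|_p\le10/\mu^2$, so Lemma 3.2 proves part 1. A star with center $s$ and $\lfloor1/\epsilon\rfloor$ leaves shows that $W(\epsilon)\ge\lfloor1/\epsilon\rfloor$, which settles the case $p^*=1$. It remains to prove part 2. Constants below depend only on $\alpha,\omega,p$.

**The graph.** Since $p<p^*$, there is $\tau\in(0,1)$ with
$$\rho(\tau^{p-1}-\tau)>\sigma(1+\tau^p). \tag{7}$$
Take layers $V_0=\{s\},V_1,\dots,V_h$ of sizes $n_k=\lceil\tau^{-pk/2}\rceil$. Join consecutive layers completely, and order the nodes layer by layer. Nodes of one layer are nonadjacent and have the same neighbors, so after each sweep both runs are constant on layers. Both $\operatorname{vol}(V_h)$ and $\operatorname{vol}(\mathcal V)$ are $\Theta(\tau^{-ph})$.

For $k<h$, a node of $V_k$ has a fraction $q_k$ of its neighbors in $V_{k+1}$. Here $q_0=1$, and $q_k=n_{k+1}/(n_{k-1}+n_{k+1})\to1/(1+\tau^p)$.

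**The global run is large on $V_h$.** By (6), $Z=\sum_{t\ge0}(-1)^t\bar y^{t+1}$ solves $F(-1)Z=b$, where $F(-1)=\sigma I-\rho L+\rho U$. Define a positive function $\psi$, constant on layers, by $\psi_0=1$ and
$$\rho q_k\psi_{k+1}=\sigma\psi_k+\rho(1-q_k)\psi_{k-1}\qquad(0\le k<h).$$
This recurrence says that $F(-1)^*\psi$ vanishes outside $V_h$. Therefore
$$1=\langle b,\psi\rangle=\langle Z,F(-1)^*\psi\rangle=\operatorname{vol}(V_h)\,Z_h\,(\sigma\psi_h+\rho\psi_{h-1}).$$
Put $\lambda=\tau^{p-1}$. By (7), $\rho q_k\lambda>\sigma+\rho(1-q_k)/\lambda$ for all large $k$. Induction gives $\psi_k=O(\lambda^k)$, uniformly in $h$. Hence $Z_h=\Omega(\tau^{ph}\lambda^{-h})=\Omega(\tau^h)$.

By Lemma 3.3 with exponent $2$, the terms of $Z$ beyond some $T=O(h)$ sum to at most $Z_h/2$ in maximum norm. So some $t\le T$ has $|\bar y^t|=\Omega(\tau^h/h)$ on $V_h$.

**The local run follows it.** By (5), $|y^t-\bar y^t|=O(\epsilon\sqrt h)$ on $V_h$. If $\epsilon\le c'\tau^hh^{-3/2}$ for a small constant $c'$, then $y^t\neq0$ on $V_h$, so this whole layer is pushed. Taking the largest such $h$ gives
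$$\mathcal T\ge\operatorname{vol}(V_h)=\Omega(\tau^{-ph})=\Omega\big((\epsilon\ln^{3/2}(1/\epsilon))^{-p}\big).\qquad∎$$

### A.4 Proof of Theorem 3.4

We use this case of Stein's interpolation theorem [14]. Let $y(\zeta)\in\mathbb C^N$ be bounded and holomorphic on a closed vertical strip, and fix positive weights on the coordinates. Suppose its $\ell_2$ norm on the left edge and its $\ell_1$ norm on the right edge are at most $C$. Then at relative position $\theta\in(0,1)$ across the strip, its $\ell_{2/(1+\theta)}$ norm is at most $C$.

Fix the first $N$ pushed nodes $u_1,\dots,u_N$. For $\zeta=X+iY$ with $0<X\le\pi/2$, replay these pushes, ignoring thresholds, with the complex parameter $\omega(\zeta)=2/(1+\sin\zeta)$. Since $\operatorname{Re}\sin\zeta\ge\sin X>0$, we have $|\omega(\zeta)|\le2$. The increments $y_k(\zeta)$ are polynomials in $\omega(\zeta)$, so they are bounded and holomorphic. The actual run is $\zeta=\arcsin\sigma$, where $|y_k|\ge\epsilon$.

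A push with increment $y$ at $u$ has $r_u=y(1+\sin\zeta)/2$. It lowers $\|x-Q^{-1}b\|_Q^2$ by
$$d_u\big(2\operatorname{Re}(\bar yr_u)-|y|^2\big)=d_u|y|^2\operatorname{Re}\sin\zeta .$$
The initial value is at most $1/(1-\rho)$, so
$$\sum_kd_{u_k}|y_k|^2\le\frac1{(1-\rho)\sin X}.$$

Using $|1\pm\sin\zeta|=\cosh Y\pm\sin X$, the same push lowers $\|r\|_1$ by at least
$$d_u\big(|r_u|-|r_u-y|-\rho|y|\big)=d_u|y|(\sin X-\rho).$$
So $\sum_kd_{u_k}|y_k|\le1/(\sin X-\rho)$ when $\sin X>\rho$. This proves the first claim.

If $\sigma\le\rho$, interpolate on the strip $\kappa\le X\le\kappa+\arcsin\rho$ for small $\kappa>0$. The actual run lies at $\theta=(\arcsin\sigma-\kappa)/\arcsin\rho$. With $p=2/(1+\theta)$, we obtain $\epsilon^p\sum_kd_{u_k}\le C^p$, where $C$ depends on neither $N$ nor the graph. Letting $\kappa$ be arbitrarily small gives the stated range of $p$.

At $\omega^*$ we have $\sigma^2+\rho^2=1$, and $\arccos\rho=2\arctan\sqrt\alpha$ gives the last claim. ∎

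## Appendix B: Lower Bounds for Momentum and Queue-Based Methods

### B.1 Proof of Theorem 4.1

Let $m=\lceil\alpha^{-1/4}\rceil$ and $c_k=m+(k\bmod m)$. Take layers $V_0,\dots,V_{jm}$ with $|V_k|=2m\cdot2^{\lfloor k/m\rfloor}$. We have $|V_k|(c_k+1)=|V_{k+1}|c_{k+1}$ and $c_{k+1}\le|V_k|$. So consecutive layers can be joined by a simple bipartite graph in which each node of $V_k$ has $c_k+1$ children and each node of $V_{k+1}$ has $c_{k+1}$ parents. Make $s$ the parent of every node of $V_0$. All degrees are below $4m$.

Suppose that each node makes its first move after exactly one move of every parent and before any move of a child. Its residual at that moment is then a number $g_k$ depending only on its layer. By (2), or by $\omega^*\rho=2a$ for LocSOR,
$$g_0\ge g:=\frac{\rho}{2m(m+2)},\qquad g_k\ge a\,\frac{2c_k}{2c_k+1}\,g_{k-1}.$$
Since $\frac{2c}{2c+1}\ge\sqrt{\frac{2c-1}{2c+1}}$, the product of these factors over $m$ consecutive layers is at least
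$$\lambda:=a^m\sqrt{\frac{2m-1}{4m-1}},\qquad\ln(1/\lambda)=\tfrac12\ln2+O(\alpha^{1/4}).$$
Choose the largest $j$ with $g\lambda^j\ge2m\epsilon$. Then every $g_k$ is at least $2m\epsilon$.

We verify the supposition by induction on the layer. Under (1), $V_k$ first has a nonzero residual at time $k+1$, and it is then active.

For FIFO, let round $0$ be $\{s\}$, and let round $i+1$ consist of the nodes enqueued during round $i$. Suppose all of $V_k$ is first pushed in round $k+1$. One parent supplies residual $g_{k+1}/c_{k+1}\ge\epsilon$, so a node of $V_{k+1}$ is enqueued when its first parent is pushed. None of its parents has been enqueued a second time by then. It is therefore pushed in round $k+2$, after all their first pushes and before any second one. Its children are not pushed before round $k+3$.

Thus every layer moves, and $\mathcal T\ge2^j\ge c_\alpha\epsilon^{-\ln2/\ln(1/\lambda)}\ge c_\alpha\epsilon^{-2+C\alpha^{1/4}}$. ∎

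### B.2 Proof of Theorem 4.2

We find a stable periodic orbit in two coordinates, and then build a graph that drives the solver onto it. All decimals below are exact.

**Step 1: an orbit without damping.** For $\vartheta>0$, let
$$K=-\frac12I+\frac{21}{10(1+\vartheta)}\begin{pmatrix}\vartheta&1\\ \vartheta&1\end{pmatrix},\qquad J=I-\frac\rho2K .$$
The matrix $K$ has eigenvalue $\kappa_1=8/5$ on $(1,1)$ and $\kappa_2=-1/2$ on $(1,-\vartheta)$. Its entries are positive for $\vartheta$ near $6/5$.

Consider (1) on $\mathbb R^2$ with $r^{t+1}=r^t-Jv^{t+1}$ and the *prescribed* active sets
$$\mathcal S_t=\{2\}\ \text{ if }5\mid t,\qquad\mathcal S_t=\{1,2\}\ \text{ otherwise}. \tag{8}$$
For $\rho=\beta_t=1$ and $\vartheta=6/5$, we have $J=\frac1{220}\begin{pmatrix}149&-105\\-126&170\end{pmatrix}$. Direct substitution gives this trajectory:

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
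| $r^t_1$ | 180 | 150 | −150 | −180 | −33 | −180 |
| $r^t_2$ | 70 | −70 | 70 | −70 | −308 | −70 |
| $v^t_1$ | 0 | 360 | 660 | 360 | 0 | 0 |
| $v^t_2$ | 308 | 448 | 308 | 448 | 308 | −308 |

The state changes sign every five steps. The threshold $50$ produces exactly the sets (8), with strict inequalities.

**Step 2: stability and damping.** Now take $\beta_t=a^2$ and $\rho=2a/(1+a^2)$. Let $\Phi$ be the linear map $(r^1,v^1)\mapsto(r^6,v^6)$ under (8).

Put $e^t=-J^{-1}r^t$ and $e^0=e^1-v^1$, so that $v^t=e^t-e^{t-1}$. Active coordinates obey $e^{t+1}=aKe^t-a^2e^{t-1}$. Write $e^t=a^t\big(f_t(1,1)+g_t(1,-\vartheta)\big)$. Five fully active steps act on $(f_t,f_{t-1},g_t,g_{t-1})$ by $R=R_1\oplus R_2$, where $R_i=\begin{pmatrix}\kappa_i&-1\\1&0\end{pmatrix}^5$. Explicitly,
$$R_1=\begin{pmatrix}-1.09824&0.1264\\-0.1264&-0.896\end{pmatrix},\qquad R_2=\begin{pmatrix}-1.03125&-0.3125\\0.3125&-0.875\end{pmatrix}.$$

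Freezing coordinate $1$ at $t=5$ adds the multiple of $c=(\vartheta,0,1,0)^\top$ that makes the result orthogonal to $l=(1,-1/a,1,-1/a)^\top$. So $a^{-5}\Phi$ is similar to $\big(I-cl^\top/(1+\vartheta)\big)R$. By the matrix determinant lemma, its characteristic polynomial is
$$\frac{z}{1+\vartheta}\det(zI-R)\;l^\top(zI-R)^{-1}c=\frac z{1+\vartheta}\big(\vartheta N_1\Delta_2+N_2\Delta_1\big),$$
where
$$\begin{aligned}N_1&=z+0.896+0.1264/a,&\Delta_1&=z^2+1.99424z+1,\\N_2&=z+0.875-0.3125/a,&\Delta_2&=z^2+1.90625z+1.\end{aligned}$$
At $a=1$ and $\vartheta=6/5$, the cubic factor is
$$\tfrac15(z+1)(11z^2+19.3556z+8.9469).$$
The quadratic has nonreal roots of squared modulus $8.9469/11<1$.

For rational $a$ close to $1$, define $\vartheta=-N_2\Delta_1/(N_1\Delta_2)$, evaluated at $z=-a^{-5}$. This number is rational and tends to $6/5$ as $a\to1$. The rational matrix $\Phi$ then has the simple eigenvalue $-1$, and by continuity its other eigenvalues lie in the open unit disk. Hence $\|\Phi^j\|\le C$ for some $C$ and all $j$.

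Let $(\hat r^1,\hat v^1)$ be the eigenvector for $-1$ with $\hat v^1=(0,308)$. It is rational, and its trajectory tends to the tabulated one as $a\to1$. Fix $a$ close enough to $1$ that the threshold $50$ still gives (8) strictly. Also require, for every $\beta\in[a^2,1]$, that
$$\hat r^1+J\hat v^1-\hat v^1/(1+\beta)$$
has positive entries. This is possible because the vector tends to $(33,154)$.

For LocCH, start from $(\hat r^1,\hat v^1)$ at time $h+1$, with (8) shifted by $h$. The successive five-step maps are $\Phi+\Psi_j$, and (2) gives $\sum_j\|\Psi_j\|\to0$ as $h\to\infty$. Expanding their product shows that it differs from the corresponding power of $\Phi$ by at most $C(\exp(C\sum_j\|\Psi_j\|)-1)$.

So for either method we can fix $h\ge2$ such that this trajectory is bounded and agrees with the threshold $50$ forever. Define the nonnegative rational vectors
$$\phi=\hat v^1/(1+\beta_h),\qquad\phi'=\hat r^1+J\hat v^1-\phi .$$

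**Step 3: the graph.** We use classes $C_1,\dots,C_h,O_1,O_2,Z$, each with $N$ nodes. A node of class $X$ will have degree $d(X)$, with a fraction $P(X,X')$ of its neighbors in class $X'$.

Define $\varrho_1=1$, $\nu_k=(1+\beta_k)\varrho_k$ and $\varrho_{k+1}=\rho\nu_k/4$. Prescribe
$$P(C_k,C_k)=\frac{\delta_k}2,\qquad P(C_{k+1},C_k)=\frac14,\qquad P(O_i,O_j)=\frac{K_{ij}}2,$$
$$P(O_i,C_{h-1})=\frac{\lambda\phi_i}{\rho\nu_{h-1}},\qquad P(O_i,C_h)=\frac{\lambda\phi'_i}{\rho\nu_h}.$$
Here $\lambda>0$ is a rational number so small that the entries in the second line are below $1/10$ and $50\lambda\le\min_{k\le h}\varrho_k$.

For a large integer $\Gamma$, set
$$d(O_1)=\vartheta d_0,\quad d(O_2)=d_0,\quad d(C_k)=\Gamma^{h+1-k}d_0,\quad d(Z)=\Gamma^{h+1}d_0 .$$
Define the reverse entries by $d(X)P(X,X')=d(X')P(X',X)$. This is consistent on $O_1,O_2$ because $\vartheta K_{12}=K_{21}$. All newly defined entries are $O(1/\Gamma)$. The remaining entries between classes other than $Z$ are zero.

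Reserve one edge at each node of $C_1$ for the source. Send all unused degree of each other class to $Z$, and fill the degree of $Z$ with internal edges. The counts are nonnegative for large $\Gamma$, because the used fractions are at most $3/4+O(1/\Gamma)$ for $C_k$, below $1$ for $O_i$, and $O(1/\Gamma)$ for $Z$.

Choose $d_0$ to clear all denominators, and an even $N>d(Z)$. Regular graphs within classes and regular bipartite graphs between classes realize these counts. Finally, add a clique of $H$ nodes, and join $s$ to this clique and to all of $C_1$. The resulting graph is simple and connected.

**Step 4: the run.** Measure values in units of $\rho/(d_s\,d(C_1))$, and take $\epsilon=50\lambda$ in these units. Then $\epsilon\le1/d_s$ in the original units. After the initial step, the residual is $0$ at $s$, $1$ on $C_1$, and $d(C_1)/H$ on the clique. We describe the run and then check that no other node becomes active.

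In iteration $k\le h$, class $C_k$ has residual $\varrho_k\ge\epsilon$ and moves by $\nu_k$. This cancels its own residual, since (2) gives $(1+\beta_k)(1-\rho\delta_k/2)=1$. For $k<h$, it gives $C_{k+1}$ the residual $\varrho_{k+1}$.

Iteration $h-1$ gives $(O_1,O_2)$ the residual $\lambda\phi$. Since $\phi_1=0$ and $\phi_2\ge154$, they move by $\lambda\hat v^1$ in iteration $h$. In that iteration they also receive $\lambda\phi'$ from $C_h$. Their state at time $h+1$ is therefore exactly $\lambda(\hat r^1,\hat v^1)$, and from then on they follow the trajectory of Step 2.

Along this run, $x$ is bounded on all classes by a constant independent of $\Gamma,d_0,N,H$. For $O_1,O_2$ this holds because their residuals are bounded and $J$ is invertible. Consequently:

* On $Z$, and on each $C_k$ after its move, the residual is $O(1/\Gamma)$.
* At $s$ the residual is $O(N/H)$, and on the clique it stays $d(C_1)/H$.

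Choose $\Gamma$ large, then $d_0$ and $N$, and finally $H$ large. All these residuals stay below $\epsilon$. By induction on time, the described run is the actual run. The class $O_2$ is active at every time $t\ge h$. ∎

## Appendix C: SoftHB and Proof of Theorem 4.3

Let $\xi^t=q^t-y^t$. Then $|\xi^t|\le\epsilon_t$, with $\xi^t=\epsilon_t\operatorname{sign}(y^t)$ on $\mathcal S_t$. Hence $\operatorname{vol}(\mathcal S_t)\le\|\xi^t\|_1/\epsilon_t$.

Set $y^{-1}=y^0=0$, $\xi^{-1}=\xi^0=b$ and $\epsilon_{-1}=1$. Since $q^{t+1}=b+\rho Px^t-x^{t-1}$, we have, for $t\ge0$,
$$q^{t+1}=y^{t+1}+\xi^{t+1}=\xi^{t-1}-a^2y^{t-1}+2aPy^t. \tag{9}$$
Put $\kappa_t=1-\epsilon_{t+1}/\epsilon_{t-1}$. Then $0\le\kappa_t\le2\eta$, and $\sum_t\kappa_t\le\sum_t\ln(\epsilon_{t-1}/\epsilon_{t+1})\le2\Lambda$.

**Energy.** Define
$$E_t=\|y^t\|_2^2+a^2\|y^{t-1}\|_2^2-2a\langle y^t,Py^{t-1}\rangle .$$
Because $P$ is a self-adjoint contraction,
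$$\|y^t-aPy^{t-1}\|_2\le\sqrt{E_t},\qquad\|Py^t-ay^{t-1}\|_2\le\sqrt{E_t}. \tag{10}$$
So $w^t=y^{t+1}-a^2y^{t-1}$ satisfies $\|w^t\|_2\le\sqrt{E_{t+1}}+a\sqrt{E_t}$. Taking the inner product of (9) with $w^t$ gives
$$E_{t+1}-a^2E_t+G_t=\kappa_t\langle\xi^{t-1},w^t\rangle,\qquad G_t:=\langle\xi^{t+1}-\xi',w^t\rangle, \tag{11}$$
where $\xi'=(1-\kappa_t)\xi^{t-1}$.

Both $\xi^{t+1}$ and $\xi'$ take values in $[-\epsilon_{t+1},\epsilon_{t+1}]$. They equal the endpoint with the sign of $y^{t+1}$ and $y^{t-1}$, respectively, wherever these are nonzero. Thus $(\xi^{t+1}-\xi')y^{t+1}\ge0$ and $(\xi'-\xi^{t+1})y^{t-1}\ge0$ at every node.

On the set $\mathcal R_t=\{u:q^{t+1}_uy^{t-1}_u<0\}$, the second product is at least $\epsilon_{t+1}|y^{t-1}|$. Therefore
$$G_t\ge\epsilon_{t+1}a^2\|y^{t-1}_{\mathcal R_t}\|_1\ge0, \tag{12}$$
and (11) implies
$$\sqrt{E_{t+1}}\le a\sqrt{E_t}+\kappa_t\|\xi^{t-1}\|_2. \tag{13}$$

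**Mass.** Outside $\mathcal R_t$, equation (9) gives
$$|q^{t+1}|\le|\xi^{t-1}|-a^2|y^{t-1}|+2a|Py^t| .$$
To see this, multiply (9) by $\operatorname{sign}(y^{t-1})$ where that sign is nonzero, and use the triangle inequality elsewhere. On $\mathcal R_t$ the same bound holds after adding $2a^2|y^{t-1}|$. By (12), dissipated energy pays for this extra term:
$$\|\xi^{t+1}\|_1+\|y^{t+1}\|_1+a^2\|y^{t-1}\|_1\le\|\xi^{t-1}\|_1+2a\|y^t\|_1+\frac{2G_t}{\epsilon_{t+1}}.$$
Sum over $0\le t\le T$ and use $1+a^2\ge2a$ to obtain
$$\|\xi^{T+1}\|_1\le2+\big(a^2\|y^T\|_1-\|y^{T+1}\|_1\big)+2\sum_{t\le T}\frac{G_t}{\epsilon_{t+1}}. \tag{14}$$

**Induction.** We show that $\|\xi^t\|_1\le4$ for all $t$. Suppose this holds through time $T$, and put $f_t=\sqrt{E_t/\epsilon_t}$, so that $f_0=0$. For $t\le T$,
$$\|\xi^{t-1}\|_2\le2\sqrt{\epsilon_{t-1}}\le\frac{2\sqrt{\epsilon_{t+1}}}{1-\eta}.$$
By (13), $f_{t+1}\le(af_t+4\eta)/(1-\eta)$. Hence
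$$f_t\le\frac{4\eta}{1-a-\eta}\le\frac1{20\Lambda}\qquad(t\le T+1).$$

Since $a^2\le1-\eta$, we have $a^2E_t/\epsilon_{t+1}\le f_t^2$. Then (11) gives
$$\sum_{t\le T}\frac{G_t}{\epsilon_{t+1}}\le\sum_{t\le T}(f_t^2-f_{t+1}^2)+\frac2{1-\eta}\sum_{t\le T}\kappa_t(f_t+f_{t+1})\le\frac12 .$$
By (10) and Cauchy–Schwarz on $\mathcal S_T$,
$$a\|y^T\|_1\le\|Py^{T+1}\|_1+\sqrt{\operatorname{vol}(\mathcal S_T)E_{T+1}}\le\|y^{T+1}\|_1+2f_{T+1}.$$
So (14) gives $\|\xi^{T+1}\|_1\le2+\frac1{10}+1\le4$. This completes the induction and proves the volume bound.

**Convergence.** By (10), $\|y^{t+1}\|_2\le a\|y^t\|_2+\sqrt{E_{t+1}}$. Since $E_t\le1$, we have $\|y^t\|_2\le1/(1-a)$.

Let $t_0=O(\Lambda/\eta)$ be the first time with $\epsilon_{t_0-1}=\epsilon/2$. From then on $\kappa_t=0$, so (13) gives $\sqrt{E_{t_0+k}}\le a^k$ and
$$\|y^{t_0+k}\|_\infty\le\|y^{t_0+k}\|_2\le a^k\Big(k+\frac1{1-a}\Big).$$
This is at most $\epsilon/2$ for all $k\ge k_0$, where $k_0=O(\alpha^{-1/2}\ln(e/(\alpha\epsilon)))$. For $T=t_0+k_0$, the residual
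$$b-Q\hat x=\tfrac12\big(\xi^{T+1}+y^{T+1}+\xi^T-a^2y^T\big)$$
has maximum norm at most $\epsilon$. Finally, $\sum_{t\le T}4/\epsilon_t=O((1/\eta+k_0)/\epsilon)$, which is the stated runtime. ∎

## Appendix D: Related Work

**Standard iterative methods.** The energy identity (3) and the ellipse of convergence for SOR are classical [16]. The form of Heavy-Ball in Sec. 4.2 is its interpretation as SOR on a doubled system, due to Golub and Varga [8]. Soft thresholding of steps acts as dry friction, which Adly and Attouch [1] studied in inertial optimization.

Bounding an $\ell_p$ numerical range by a two-point inequality follows Liskevich and Perelmuter [11]. The constant $M(p)$ also appears in work on numerical indices [12], and the dependence of graph spectra on $p$ is studied in [3]. Lemma 3.2 and the matching construction connect these ideas to the runtime of a thresholded solver.

**Local algorithms.** Over-relaxed push was proposed by Chen et al. [4] and developed in [18]. The acceleration question of Fountoulakis and Yang [7] led to nested methods [9, 13, 15] and was resolved in [5, 17]. Li et al. [10] then obtained $\epsilon^{-1-o(1)}$ expected work with idealized Laplacian solves. Zhou's deterministic algorithm [17] uses continuation and a second energy to control activation, as our analysis of SoftHB does in a different form. It also imposes a global mass constraint, which SoftHB does not need.

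The closest lower bound is that of Fountoulakis and Martínez-Rubio [6], who show that FISTA can activate the center of a large star. As noted in [17], for fixed $\alpha$ that example costs only linearly in the inverse regularization parameter, which plays the role of $1/\epsilon$. Theorems 3.1 and 4.1 give a polynomial loss in $1/\epsilon$, and Theorem 4.2 gives infinite runtime.
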